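# On ε-Admissibility of Bayes Estimators Based on Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a fixed log-concave prior in the Gaussian sequence model can give a Bayes estimator that is both rate-minimax and ε-admissible with ε of smaller order than the minimax risk. The answer is no, on every Sobolev ellipsoid and on a general class of uniformly convex parameter spaces. On an ellipsoid of smoothness α, if the maximum risk is at most $K$ times the minimax rate, then ε is at least $\exp(-CK^{2+1/\alpha})$ times that rate. Laplace priors show that the power of $K$ is optimal, and for Gaussian priors the optimal power is half as large. For Zhao's compound prior, which is not log-concave, the exact order of ε is $n^{-2}$.

*MSC:* 62C15, 62C20, 62G05. *Keywords:* Bayes regret, Gaussian sequence model, log-concavity, uniform convexity.

## 1. Introduction

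Consider estimation of $\theta\in\ell^2$ from $X\sim P^n_\theta=\otimes_{i\ge1}\mathcal N(\theta_i,1/n)$, with risk $R_n(\theta,\hat\theta)=\mathrm E_\theta\|\hat\theta-\theta\|^2$. For a parameter space $\Theta$, put
$$\mathcal R_n(\Theta,\hat\theta):=\sup_{\tilde\theta}\inf_{\theta\in\Theta}\,[R_n(\theta,\hat\theta)-R_n(\theta,\tilde\theta)],$$
where the supremum runs over all estimators. This is the amount by which the risk of $\hat\theta$ can be lowered at all points of $\Theta$ at once. Equivalently, it is the infimum of those ε for which $\hat\theta$ is ε-admissible.

Yano and Komaki (2017) proposed $\mathcal R_n$ as a way to separate estimators that share the minimax rate. On the Sobolev ellipsoid $\{\sum_i i^{2\alpha}\theta_i^2\le B\}$ that rate is $r_n=n^{-2\alpha/(2\alpha+1)}$. For the prior $\mathrm G=\otimes_i\mathcal N(0,i^{-2\alpha-1})$, they showed that $\mathcal R_n$ has order $r_n$ when $\alpha=B=1$ or when $B$ is small. For an $n$-dependent modification of the compound prior of Zhao (2000), they showed that $\mathcal R_n$ decays faster than any power of $n$.

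Was $\mathrm G$ merely an unfortunate choice? One could try another covariance, Laplace coefficients, or any prior with a convex potential. Such priors keep the posterior log-concave, so it would be useful if one of them could replace the mixture.

We first show that none can. If the Bayes estimator of a fixed log-concave prior is rate-minimax, then another estimator improves on it by a fixed fraction of the minimax risk at every point of $\Theta$. The prior need not be centred or have independent coordinates, and $\Theta$ need not be an ellipsoid. In particular, the result for $\mathrm G$ holds for all $\alpha$ and $B$.

We further determine how far this fraction can be reduced by accepting a larger constant in the maximum risk. The dependence is stretched exponential, and we find its exact power for both log-concave and Gaussian priors.

Finally, we treat Zhao's original prior, whose $\mathcal R_n$ was not evaluated by Yano and Komaki. Its exact order is $n^{-2}$. No log-concave prior has a smaller order unless it is supported on $\Theta$.

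Section 2 collects the tools. Section 3 treats log-concave priors, and Section 4 the compound prior. Section 5 contains a discussion, and the appendix supplies a limit argument.

## 2. Preliminaries

### 2.1. Bayes regret and ε-admissibility

For a prior $\nu$ on $\ell^2$ with finite second moment, let $\hat\theta_\nu$ be the posterior mean and $P^n_\nu$ the marginal law of $X$. The laws $P_\theta^n$, $\theta\in\ell^2$, are mutually absolutely continuous. The Bayes regret of an estimator is
$$\rho_n(\nu,\hat\theta):=\int[R_n(\theta,\hat\theta)-R_n(\theta,\hat\theta_\nu)]\,d\nu(\theta)=\int\|\hat\theta-\hat\theta_\nu\|^2dP^n_\nu .$$
The following is a version of the minimax theorem.

**Lemma 2.1.** *If $\Theta$ is compact and convex and $\hat\theta$ has finite risk on $\Theta$, then $\mathcal R_n(\Theta,\hat\theta)=\min_{\nu(\Theta)=1}\rho_n(\nu,\hat\theta)$.*

*Proof.* Replacing the infimum over $\theta$ by a $\nu$-average gives $\mathcal R_n\le\rho_n(\nu,\hat\theta)$, as in Lemma 2.2 of Yano and Komaki (2017).

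The map $\theta\mapsto P^n_\theta$ is continuous in total variation. Hence $R_n(\cdot,\hat\theta)$ is lower semicontinuous, and every $\Theta$-valued estimator $\tilde\theta$ has continuous risk. The regret is the supremum of $\int[R_n(\theta,\hat\theta)-R_n(\theta,\tilde\theta)]d\nu$ over such $\tilde\theta$. It is therefore weakly lower semicontinuous, and it attains its minimum $m<\infty$ at some $\nu$.

For $\theta\in\Theta$ and $\nu_t=(1-t)\nu+t\delta_\theta$,
$$m\le\rho_n(\nu_t,\hat\theta)\le(1-t)m+t\,[R_n(\theta,\hat\theta)-R_n(\theta,\hat\theta_{\nu_t})].$$
As $t\downarrow0$, $\hat\theta_{\nu_t}\to\hat\theta_\nu$ boundedly and almost surely. Thus $R_n(\theta,\hat\theta)-R_n(\theta,\hat\theta_\nu)\ge m$ for every $\theta\in\Theta$. ∎

### 2.2. Relationship to Kullback–Leibler divergence

A prior $\Pi$ on $\ell^2$ is *log-concave* if all its finite-dimensional projections are log-concave. Such a prior has finite moments of all orders (Borell, 1974). Given $\Pi$, write
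$$\rho_n(\nu)=\rho_n(\nu,\hat\theta_\Pi),\qquad D_n(\nu)=D_{\mathrm{KL}}(P^n_\nu\,\|\,P^n_\Pi),\qquad F_n(\theta)=D_n(\delta_\theta).$$
Note that $\rho_n(\delta_\theta)=R_n(\theta,\hat\theta_\Pi)$. Let $I_n(\nu)$ be the mutual information between $\theta\sim\nu$ and $X$. The chain rule and the convexity of the divergence give
$$\int F_n\,d\nu=I_n(\nu)+D_n(\nu),\qquad F_n(\theta)\le\frac n2\int\|\theta-\theta'\|^2d\Pi(\theta').\tag{1}$$

**Lemma 2.2.** *Let $\Pi$ be log-concave and let $\nu$ have bounded support. Then*

(i) *$n^2\rho_n(\nu)$ is finite and nondecreasing in $n\in(0,\infty)$;*

(ii) *$D_n(\nu)=\frac12\int_0^n\rho_s(\nu)\,ds$.*

Both statements are known in finite dimension. Statement (ii) is the mismatched estimation formula of Verdú (2010). Statement (i) is the data processing inequality for relative Fisher information of Wibisono (2025, Theorem 3); see also Klartag and Putterman (2021). The appendix gives a short proof of (i) and passes to $\ell^2$.

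### 2.3. Asymptotic notation

We set
$$\beta=\frac1{2\alpha+1},\qquad r_n=n^{\beta-1},\qquad \bar R_n(\Pi)=\sup_{\theta\in\Theta}R_n(\theta,\hat\theta_\Pi),\qquad \bar F_n=\sup_{\theta\in\Theta}F_n(\theta).$$
The positive constants $c$ and $C$ depend only on $\Theta$ and may change between occurrences. We write $f_n\asymp g_n$ if $f_n/g_n$ is eventually bounded away from zero and infinity.

We let $n$ be real. By Lemma 2.2(i), restricting $n$ to integers changes none of the upper and lower limits in Theorems 3.1 and 3.2.

## 3. Log-concave priors with a uniformly convex parameter space

Let $\Theta\subset\ell^2$ be compact, convex and symmetric, and let $\|\cdot\|_\Theta$ be the norm on its span that has unit ball $\Theta$. We assume that the following hold for some $\alpha,c_0,C_0>0$ and $2\le q<\infty$.

- **(A1)** For every $\eta>0$, $\Theta$ is covered by at most $\exp(C_0\eta^{-1/\alpha})$ closed $\ell^2$-balls of radius $\eta$.
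- **(A2)** For every $k\ge1$, some orthogonal projection $Q$ of rank $k$ satisfies $\operatorname{vol}_k(Q\Theta)^{1/k}\ge c_0k^{-\alpha-1/2}$.
- **(A3)** For all $x,y$ in the span of $\Theta$, $\ \|\frac{x+y}2\|_\Theta^q+c_0\|\frac{x-y}2\|_\Theta^q\le\frac12(\|x\|_\Theta^q+\|y\|_\Theta^q)$.

The first two conditions fix the smoothness, and the third is uniform convexity. The main examples are the Besov-type bodies
$$\Theta_q=\Big\{\theta:\sum_{i\ge1}i^{-1}|i^{\alpha+1/2}\theta_i|^q\le B\Big\},$$
of which $\Theta_2$ is the Sobolev ellipsoid.

On $\Theta_q$, Hölder's inequality gives $\sum_{2^j\le i<2^{j+1}}i^{2\alpha}\theta_i^2\le B^{2/q}$. This yields (A1) by the usual blockwise covering. It also yields, for $M\ge1$,
$$\sum_{i>M}\theta_i^2\le CM^{-2\alpha}\|\theta\|_{\Theta_q}^2,\qquad\sum_{i\le M}i^{4\alpha+2}\theta_i^2\le CM^{2\alpha+2}\|\theta\|_{\Theta_q}^2.\tag{2}$$
Condition (A2) holds because $\Theta_q$ contains the $k$-dimensional cube of half-side $B^{1/q}k^{-\alpha-1/2}$. Condition (A3) is Clarkson's inequality.

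### 3.1. Existing results

Zhao (2000) proved that $\hat\theta_{\mathrm G}$ is rate-minimax on $\Theta_2$, and that Gaussian priors charging the Sobolev space are not. Theorem 4.3 of Yano and Komaki (2017) bounds $\mathcal R_n(\Theta_2,\hat\theta_{\mathrm G})$ from below by comparison with a rescaled Gaussian prior. Outside the cases named in the introduction, the positivity of that bound was examined numerically.

Lower bounds on posterior contraction rates are known for particular families of priors. See Castillo (2008) for Gaussian priors and Agapiou, Castillo and Egels (2026) for Laplace priors. They do not address uniform improvement of an estimator whose rate is already optimal.

### 3.2. Main results for log-concave priors

Put $\gamma=q/(1-\beta)=q\,(1+\frac1{2\alpha})$. For the Sobolev ellipsoid, $\gamma=2+1/\alpha$.

**Theorem 3.1.** *Assume (A1)–(A3), and let $K\ge1$. If a log-concave prior $\Pi$, not depending on $n$, satisfies*
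$$\limsup_{n\to\infty}\bar R_n(\Pi)/r_n\le K,\tag{3}$$
*then*
$$\liminf_{n\to\infty}\mathcal R_n(\Theta,\hat\theta_\Pi)/r_n\ge\exp(-CK^{\gamma}).$$
*If $\Pi$ is Gaussian, with any mean and covariance, then $\gamma$ can be replaced by $\gamma/2$.*

The next theorem shows that both powers are optimal for every $\alpha$ and $q$.

**Theorem 3.2.** *Let $\Theta=\Theta_q$. For every sufficiently large $K$, some product of Laplace distributions $\Pi$ satisfies (3) and*
$$\limsup_{n\to\infty}\mathcal R_n(\Theta,\hat\theta_\Pi)/r_n\le\exp(-cK^{\gamma}).$$
*Some Gaussian prior satisfies (3) and the same bound with $\gamma/2$ in place of $\gamma$.*

**Remark 3.3.** The quantity $\mathcal R_n$ never exceeds the maximum risk minus the minimax risk. Theorem 3.1 therefore implies that no fixed log-concave prior attains Pinsker's constant on $\Theta_2$.

**Remark 3.4.** Theorem 3.1 is a quantitative form of Zhao's observation about prior mass. If $\Pi(\Theta)>0$, then Lemmas 2.1 and 2.2(ii), with $\nu=\Pi(\cdot\mid\Theta)$, give
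$$\int_0^\infty\mathcal R_n(\Theta,\hat\theta_\Pi)\,dn\le2\log\frac1{\Pi(\Theta)},$$
whereas $r_n$ is not integrable.

### 3.3. Proofs of theorems

We use two lemmas, which are proved after Theorem 3.1. The first says that if a log-concave prior has small $F_n$ throughout $\Theta$, then $F_n$ cannot be of smaller order at any point. It resembles the link between entropy and Gaussian small ball probabilities of Kuelbs and Li (1993).

**Lemma 3.5.** *Assume (A2). There is $c_1\in(0,1]$, depending only on $\Theta$, such that for every log-concave $\Pi$, $x\in\ell^2$, $n>0$ and $\lambda\in(0,1)$,*
$$F_n(x)\ge c_1(\lambda^2n)^\beta-1-\lambda\bar F_{\lambda n}.$$
*If $\Pi$ is Gaussian, then $\lambda\bar F_{\lambda n}$ can be replaced by $\lambda^2\bar F_n$.*

The second says that a prior supported on $\Theta$ has information of order $n^\beta$ at only boundedly many dyadic values of $n$. A qualitative relative is the superefficiency phenomenon of Brown, Low and Zhao (1997). The proof uses the martingale inequality of Pisier (1975). A related use of uniform convexity across scales appears in van Handel (2018).

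**Lemma 3.6.** *Assume (A1) and (A3). There is $C_1>0$, depending only on $\Theta$, such that every prior $\nu$ on $\Theta$ satisfies*
$$\sum_{j\ge1}\big(2^{-j\beta}I_{2^j}(\nu)\big)^{q/(2\beta)}\le C_1 .$$

*Proof of Theorem 3.1.* Let $p=1$ in general and $p=2$ in the Gaussian case. By (1), (3) and Lemma 2.2(ii), for all large $s$,
$$\bar F_s\le Ks^\beta/\beta .\tag{4}$$

Define $\lambda\in(0,1)$ by $\lambda^{p(1-\beta)}=\beta c_1/(2K)$. For large $s$, (4) bounds the last term in Lemma 3.5 by
$$\beta^{-1}K\lambda^{p(1-\beta)}(\lambda^2s)^\beta=\tfrac12c_1(\lambda^2s)^\beta.$$
Hence, with $b=c_1\lambda^{2\beta}/9$, for all large $s$,
$$\inf_xF_s(x)\ge4b\,s^\beta.\tag{5}$$

Set
$$T=\lceil C_1b^{-q/(2\beta)}\rceil,\qquad A=\{K/(\beta b)\}^{1/\beta}>1.$$
Take $n\ge2^T$ so large that (4) and (5) hold for all $s\ge2^{-T}n/A$. Let $\nu$ be any prior on $\Theta$.

The interval $(2^{-T}n,n]$ contains $T$ powers of two. By Lemma 3.6, one of them, say $s$, satisfies $I_s(\nu)\le bs^\beta$. From (1), (4) and (5),
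$$D_s(\nu)\ge3bs^\beta,\qquad D_{s/A}(\nu)\le\bar F_{s/A}\le bs^\beta .$$
The two parts of Lemma 2.2 now give
$$2bs^\beta\le\frac12\int_{s/A}^s\rho_u(\nu)\,du\le\frac{n^2\rho_n(\nu)}2\int_{s/A}^s\frac{du}{u^2}\le\frac{An^2\rho_n(\nu)}{2s}.$$
Since $s>2^{-T}n$ and $1+\beta<2$, we obtain
$$\rho_n(\nu)\ge(4b/A)\,4^{-T}r_n .$$

The choice of $n$ did not depend on $\nu$, so Lemma 2.1 gives the same lower bound for $\mathcal R_n(\Theta,\hat\theta_\Pi)$. Finally, $T\le C\lambda^{-q}\le CK^{\gamma/p}$ and $\log(A/b)\le C(1+\log K)$. ∎

*Proof of Lemma 3.5.* Fix $k\ge1$ and take $Q$ from (A2). Identify its range with $\mathbb R^k$, let $\mu$ be the image of $\Pi$ under $Q$, and define
$$G_n(y)=-\log\int e^{-n\|u-y\|^2/4}\,d\mu(u).$$
The statistic $QX$, defined by almost surely convergent series, has law $\mathcal N(Q\theta,I_k/n)$. Let $Z\sim\mathcal N(0,I_k)$. Data processing and the bound $\sqrt n\langle Z,v\rangle\le\|Z\|^2+n\|v\|^2/4$ give
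$$F_n(\theta)\ge-\mathrm E\log\int e^{\sqrt n\langle Z,u-Q\theta\rangle-n\|u-Q\theta\|^2/2}d\mu(u)\ge G_n(Q\theta)-k.\tag{6}$$

For all vectors $v_0,v_1$,
$$\tfrac n2\|(1-\lambda)v_0+\lambda v_1\|^2\le(1-\lambda)\,n\|v_0\|^2+\lambda\,(\lambda n)\|v_1\|^2 .$$
The Prékopa–Leindler inequality, applied on the affine support of $\mu$, therefore yields
$$G_{n/2}\big((1-\lambda)y_0+\lambda y_1\big)\le(1-\lambda)G_n(y_0)+\lambda G_{\lambda n}(y_1).$$
Take $y_0=Qx$ and $y_1\in Q\Theta$. With $E=\lambda\bar F_{\lambda n}$, (6) shows that
$$G_{n/2}\le F_n(x)+E+k\quad\text{on a translate of }\lambda Q\Theta.\tag{7}$$

If $\mu$ is Gaussian with mean $m$, then $G_n(y)-G_n(m)$ is a nonnegative quadratic form in $y-m$. Hence
$$G_n(m+\lambda(y_1-m))=(1-\lambda^2)G_n(m)+\lambda^2G_n(y_1).$$
Since $G_n(m)\le G_n(Qx)$ and $G_{n/2}\le G_n$, (7) then also holds with $E=\lambda^2\bar F_n$.

By Fubini's theorem, $\int e^{-G_{n/2}(y)}dy=(8\pi/n)^{k/2}$. Restricting the integral to the set in (7) and using (A2) gives
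$$F_n(x)+E\ge\frac k2\log\frac{c_0^2\lambda^2n}{8\pi e^2k^{2\alpha+1}}.$$
Choose $c_1=\min\{1,(c_0^2/(8\pi e^4))^\beta\}$ and $k=\lfloor c_1(\lambda^2n)^\beta\rfloor$. If $k\ge1$, the right side is at least $k$. If $k=0$, the assertion is trivial. ∎

*Proof of Lemma 3.6.* By (A1), for all $s,t>0$ there is a finite set $S(s,t)$ with
$$\log|S(s,t)|\le C_0(st^2)^\beta,\qquad s\operatorname{dist}(v,S(s,t))^2\le(st^2)^\beta\quad\text{for }v\in t\Theta.\tag{8}$$

Let $\theta\sim\nu$. For a finite Borel partition $\mathcal G$ of $\Theta$, let $H(\mathcal G)$ be its Shannon entropy, and put $e(\mathcal G)=\mathrm E\|\theta-\mathrm E[\theta\mid\mathcal G]\|^2$. Let $\mathcal F_0$ be the trivial partition. For $j\ge1$, choose a finite refinement $\mathcal F_j$ of $\mathcal F_{j-1}$ that minimizes $H(\mathcal G)+2^je(\mathcal G)$, to within 1, among all such refinements. Write
$$M_j=\mathrm E[\theta\mid\mathcal F_j],\qquad\Delta_j=M_j-M_{j-1},\qquad a_j=(\mathrm E\|\Delta_j\|_\Theta^q)^{1/q},$$
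$$h_j=H(\mathcal F_j)-H(\mathcal F_{j-1})\ge0,\qquad e_j=e(\mathcal F_j).$$

First, we bound the $a_j$. If $Y$ takes finitely many values in $\Theta$ and has mean $y$, then Jensen's inequality and (A3) give
$$\|y\|_\Theta^q\le\mathrm E\|\tfrac{Y+y}2\|_\Theta^q\le\tfrac12\mathrm E\|Y\|_\Theta^q+\tfrac12\|y\|_\Theta^q-c_02^{-q}\,\mathrm E\|Y-y\|_\Theta^q.$$
Apply this to $M_j\in\Theta$ conditionally on $\mathcal F_{j-1}$, and sum over $j$. The sum telescopes, so
$$\sum_ja_j^q\le2^{q-1}/c_0.\tag{9}$$

Next, we show that
$$h_j\le C\{1+(2^ja_j^2)^\beta\}.\tag{10}$$
If $a_j=0$, put $Y=0$. Otherwise let $m$ be the least nonnegative integer with $\|\Delta_j\|_\Theta\le2^ma_j$, and let $Y$ be a point of $S(2^j,2^ma_j)$ nearest to $\Delta_j$. Since $2^m\le1+2\|\Delta_j\|_\Theta/a_j$, we have $\mathrm E\,4^m\le9$. In particular, $m$ has bounded entropy. By (8),
$$H(Y)+2^j\mathrm E\|\Delta_j-Y\|^2\le C\{1+(2^ja_j^2)^\beta\}.$$
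Let $\mathcal G$ be the partition generated by $\mathcal F_{j-1}$ and $Y$. Then $H(\mathcal G)\le H(\mathcal F_{j-1})+H(Y)$. As $\Delta_j-Y$ is $\mathcal F_j$-measurable,
$$e(\mathcal G)\le\mathrm E\|\theta-M_{j-1}-Y\|^2=e_j+\mathrm E\|\Delta_j-Y\|^2 .$$
Comparing $\mathcal F_j$ with the competitor $\mathcal G$ proves (10).

Finally, we bound $e_j$ by using two other competitors. The refinement of $\mathcal F_{j-1}$ by the nearest point of $S(2^j,1)$ gives $2^je_j\le C2^{j\beta}$, so $e_j\to0$. The competitor $\mathcal F_{j+1}$ gives $2^j(e_j-e_{j+1})\le1+h_{j+1}$.

Given $\mathcal F_j$, the mutual information between $\theta$ and $X$ is at most $\mathrm E\,D_{\mathrm{KL}}(P^n_\theta\|P^n_{M_j})=ne_j/2$. Therefore
$$I_{2^j}(\nu)\le H(\mathcal F_j)+2^{j-1}e_j\le\sum_{l\le j}h_l+\sum_{l>j}2^{j-l}(1+h_l).$$
With $w_l=2^{-l\beta}+a_l^{2\beta}$, (10) turns this into
$$2^{-j\beta}I_{2^j}(\nu)\le C\sum_{l\ge1}2^{-\min(\beta,1-\beta)|j-l|}\,w_l .$$
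By (9), $(w_l)$ has bounded norm in $\ell^{q/(2\beta)}$. Since $q/(2\beta)>1$, Young's convolution inequality finishes the proof. ∎

*Proof of Theorem 3.2.* Let $p\in\{1,2\}$ and $\lambda\in(0,1]$. Let $\Pi$ be the law of $(\tau_i\xi_i)_{i\ge1}$, where $\tau_i=\lambda i^{-\alpha-1/2}$ and the $\xi_i$ are independent with density proportional to $e^{-|u|^p/p}$. We prove that
$$\limsup_n\frac{\bar R_n(\Pi)}{r_n}\le C\lambda^{-p(1-\beta)},\qquad\limsup_n\frac{\mathcal R_n(\Theta,\hat\theta_\Pi)}{r_n}\le Ce^{-c\lambda^{-q}}.\tag{11}$$
The theorem follows on choosing $\lambda$ so that the first bound equals $K$.

The $i$th coordinate of $\hat\theta_\Pi$ is $g_i(X_i)$, where $g_i$ is odd and $0\le g_i'\le1$ (see the appendix). Let $\zeta\sim\mathcal N(0,1/n)$. Then
$$v_i:=\mathrm E\,g_i(\zeta)^2\le\min(1/n,\,2\tau_i^2).\tag{12}$$
The second bound holds because $\mathrm E g_i(\zeta)^2\le\mathrm E g_i(\zeta+\tau_i\xi_i)^2\le\tau_i^2\mathrm E\xi_i^2$, by the inequalities of Anderson and Jensen.

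We also have $|g_i(u)-u|\le|u|^{p-1}/(n\tau_i^p)$. This is explicit for $p=2$. For $p=1$ it holds because the logarithmic derivative of the marginal density is bounded by $1/\tau_i$. Since $0\le g_i'\le1$, the risk in coordinate $i$ is at most
$$2\min\big\{\theta_i^2+v_i,\ \ n^{-1}+|\theta_i|^{2p-2}(n\tau_i^p)^{-2}\big\}.$$
Use the second expression for $i\le M$ and the first for $i>M$. By (2) and (12),
$$\bar R_n(\Pi)\le C\{M/n+M^{2\alpha+2}(n\lambda^p)^{-2}+M^{-2\alpha}\}.$$
Taking $M=\lceil(n\lambda^p)^\beta\rceil$ proves the first part of (11).

For the second part, put
$$T=\frac{B}{4\lambda^q\,\mathrm E|\xi_1|^q},\qquad J=\{i:e^{-T}n^\beta<i\le e^Tn^\beta\},$$
and let $\mu$ be the law of $(\tau_i\xi_i1_{i\in J})_i$. The estimator $\hat\theta_\mu$ agrees with $\hat\theta_\Pi$ on $J$ and vanishes elsewhere. By (12),
$$\rho_n(\mu)=\sum_{i\notin J}v_i\le\{e^{-T}+\alpha^{-1}e^{-2\alpha T}+o(1)\}\,r_n.\tag{13}$$

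Under $\mu$, the variable $\|\theta\|_\Theta^q=B^{-1}\lambda^q\sum_{i\in J}|\xi_i|^q/i$ has mean tending to $1/2$ and variance tending to zero. Hence $\mu(\Theta)\to1$ and $\int_{\Theta^c}\|\theta\|_\Theta^2d\mu\to0$.

Let $\nu=\mu(\cdot\mid\Theta)$. The estimator $\hat\theta_\nu$ takes values in $\Theta$ and vanishes outside $J$. By (2), $R_n(\theta,\hat\theta_\nu)\le Ce^{2\alpha T}r_n\|\theta\|_\Theta^2$ for $\mu$-almost every $\theta\notin\Theta$. Consequently,
$$\mu(\Theta)\rho_n(\nu)\le\int[R_n(\theta,\hat\theta_\Pi)-R_n(\theta,\hat\theta_\nu)]\,d\mu+\int_{\Theta^c}R_n(\theta,\hat\theta_\nu)\,d\mu\le\rho_n(\mu)+o(r_n).$$
Lemma 2.1 and (13) give the second part of (11). ∎

## 4. The compound prior with a Sobolev parameter space

Fix $a>0$. Draw $N\ge1$ with $\Pr(N=d)\propto e^{-ad}$. Given $N$, draw $\theta_i\sim\mathcal N(0,i^{-2\alpha-1})$ independently for $i\le N$, and put $\theta_i=0$ for $i>N$. Denote this prior by $\Pi_{\mathrm C}$ and its Bayes estimator by $\hat\theta_{\mathrm C}$. The prior does not depend on $n$, and $\hat\theta_{\mathrm C}$ is rate-minimax on $\Theta_2$ (Zhao, 2000, Theorem 6.1).

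### 4.1. Main results for the compound prior

We begin with a benchmark that does not require minimaxity.

**Proposition 4.1.** *Let $\Theta$ be compact and convex, in $\ell^2$ or in $\mathbb R^k$, and let $\Pi$ be log-concave. Then $n^2\mathcal R_n(\Theta,\hat\theta_\Pi)$ is nondecreasing in $n$. It is strictly positive unless $\Pi(\Theta)=1$.*

The compound prior reaches this benchmark while keeping the minimax rate.

**Theorem 4.2.** *For all $\alpha,B,a>0$, we have $\mathcal R_n(\Theta_2,\hat\theta_{\mathrm C})\asymp n^{-2}$.*

### 4.2. Proofs

*Proof of Proposition 4.1.* Monotonicity follows from Lemmas 2.1 and 2.2(i). If $\mathcal R_n=0$, then some prior $\nu$ on $\Theta$ has $\rho_s(\nu)=0$ for all $s\le n$. Lemma 2.2(ii) gives $P^n_\nu=P^n_\Pi$. Deconvolving the finite-dimensional marginals shows that $\Pi=\nu$. ∎

*Proof of Theorem 4.2.* The risk of $\hat\theta_{\mathrm C}$ is finite, since $\|\hat\theta_{\mathrm C}\|\le\|\hat\theta_{\mathrm G}\|$. Under $\Pi_{\mathrm C}$, the coordinate $\theta_1$ is standard normal and independent of the others. Competitors that change only the first coordinate of $\hat\theta_{\mathrm C}$ show that
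$$\mathcal R_n(\Theta_2,\hat\theta_{\mathrm C})\ge\mathcal R_n\big([-\sqrt B,\sqrt B],\hat\theta_{\mathcal N(0,1)}\big).$$
Proposition 4.1 now gives the lower bound.

For the upper bound, we use a Cauchy–Schwarz argument of the kind introduced by Eaton (1992). Let $\theta\sim\Pi_{\mathrm C}$ and $X\sim P_\theta^n$. Given $X$, let $\theta'$ be an independent draw from the posterior. Put
$$u=(1-\|\theta\|_{\Theta_2})_+,\qquad u'=(1-\|\theta'\|_{\Theta_2})_+,\qquad w=\mathrm E[u^2\mid X].$$
The prior $d\nu=u^2d\Pi_{\mathrm C}/\mathrm Eu^2$ is supported on $\Theta_2$, and $dP^n_\nu/dP^n_{\Pi_{\mathrm C}}=w/\mathrm Eu^2$. Moreover,
$$w\,(\hat\theta_\nu-\hat\theta_{\mathrm C})=\tfrac12\mathrm E[(u+u')(u-u')(\theta-\theta')\mid X].$$
Since $\mathrm E[(u+u')^2\mid X]\le4w$, it follows that
$$\rho_n(\nu,\hat\theta_{\mathrm C})\le\mathrm E[(u-u')^2\|\theta-\theta'\|^2]\,/\,\mathrm Eu^2.\tag{14}$$

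Let $N_*$ be the last index at which $\theta$ or $\theta'$ is nonzero. Then $|u-u'|\le B^{-1/2}N_*^\alpha\|\theta-\theta'\|$. Each of $Z_i=\sqrt n(X_i-\theta_i)$ and $Z_i'=\sqrt n(X_i-\theta_i')$ is standard normal, and
$$\|\theta-\theta'\|^2\le n^{-1}N_*^2U,\qquad U:=\sum_ii^{-2}(Z_i-Z_i')^2 .$$
Every moment of $N_*$ and of $U$ is bounded uniformly in $n$. Thus the numerator in (14) is at most $B^{-1}n^{-2}\mathrm E[N_*^{2\alpha+4}U^2]=O(n^{-2})$, and Lemma 2.1 applies. ∎

## 5. Discussion and conclusions

The uniform improvability that Yano and Komaki found for one Gaussian prior is shared by all fixed rate-minimax log-concave priors. None of the three main hypotheses can be removed.

- **Log-concavity** is needed, by Theorem 4.2.
- **Independence of $n$** is needed. Pinsker's estimator is Bayes for an $n$-dependent Gaussian prior, and it has $\mathcal R_n=o(r_n)$ by the inequality in Remark 3.3.
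- **Uniform convexity** is needed. The box $\{|\theta_i|\le i^{-\alpha-1/2}\}$ satisfies (A1) and (A2), and its uniform prior has $\mathcal R_n=0$. That prior is rate-minimax, because the risk in coordinate $i$ is at most $C\min(i^{-2\alpha-1},1/n)$.

Theorems 3.1 and 3.2 determine the power of $K$. The best constant multiplying that power remains open.

## Appendix: Proof of Lemma 2.2

First work in $\mathbb R^k$, where (ii) is Verdú's formula. Let $m_n$ be the density of $P^n_\Pi$, which is smooth and log-concave. Tweedie's formula reads $\hat\theta_\Pi(x)=x+n^{-1}\nabla\log m_n(x)$. The Jacobian of this map is at most the identity, and it is nonnegative because it equals $n$ times the posterior covariance. Hence $\hat\theta_\Pi$ is 1-Lipschitz. With $f_n=dP^n_\nu/dP^n_\Pi$, the same formula gives
$$n^2\rho_n(\nu)=\int\|\nabla\log f_n\|^2dP^n_\nu .$$

Let $s<n$, $t=1/s-1/n$ and $Y=X+\sqrt t\,Z$, with $Z$ an independent standard normal vector. Let $\Pi_y$ and $\nu_y$ be the conditional laws of $X$ given $Y=y$ under the two priors. By Tweedie's formula, $t\nabla\log f_s(y)$ is the difference of their means.

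The law $\Pi_y$ is $t^{-1}$-strongly log-concave, and $d\nu_y/d\Pi_y\propto f_n$. The transport and logarithmic Sobolev inequalities for such laws (Bakry and Émery, 1985; Otto and Villani, 2000) give
$$t^2\|\nabla\log f_s(y)\|^2\le W_2^2(\nu_y,\Pi_y)\le2t\,D_{\mathrm{KL}}(\nu_y\|\Pi_y)\le t^2\int\|\nabla\log f_n\|^2d\nu_y ,$$
where $W_2$ is the quadratic Wasserstein distance. Integrating over $y\sim P^s_\nu$ proves (i).

In $\ell^2$, let the superscript $(k)$ refer to the problem formed by the first $k$ coordinates. By martingale convergence and mutual absolute continuity, $\hat\theta^{(k)}_\Pi\to\hat\theta_\Pi$ and $\hat\theta^{(k)}_\nu\to\hat\theta_\nu$ almost surely under every $P^n_\theta$. The second sequence is bounded. For the first, the Lipschitz property gives
$$\|\hat\theta_\Pi^{(k)}(\theta+Z/\sqrt n)\|\le\|\theta\|+V_k,\qquad V_k=\|\hat\theta^{(k)}_\Pi(Z/\sqrt n)\|.$$
The $V_k$ converge almost surely, so their medians are bounded. Gaussian concentration then gives $\sup_k\mathrm EV_k^4<\infty$. By uniform integrability, $\rho_n^{(k)}(\nu)\to\rho_n(\nu)<\infty$, which proves (i).

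For $u\in[s,n]$ we have $\rho_u^{(k)}(\nu)\le(n/s)^2\sup_k\rho_n^{(k)}(\nu)$, and also $D_u^{(k)}(\nu)\uparrow D_u(\nu)$. Dominated convergence gives $D_n(\nu)-D_s(\nu)=\frac12\int_s^n\rho_u(\nu)\,du$. By (1), $D_s(\nu)\to0$ as $s\downarrow0$, which proves (ii). ∎

## References

Agapiou, S., Castillo, I. and Egels, P. (2026). Leveraging tails for adaptation. arXiv:2606.20480.

Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 177–206.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12**, 239–252.

Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25**, 2607–2625.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* **2**, 1281–1299.

Eaton, M. L. (1992). A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.* **20**, 1147–1179.

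Klartag, B. and Putterman, E. (2021). Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.

Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* **116**, 133–157.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **173**, 361–400.

Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.* **20**, 326–350.

van Handel, R. (2018). Chaining, interpolation, and convexity. *J. Eur. Math. Soc.* **20**, 2413–2435.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* **56**, 3712–3720.

Wibisono, A. (2025). Mixing time of the proximal sampler in relative Fisher information via strong data processing inequality. arXiv:2502.05623.

Yano, K. and Komaki, F. (2017). On ε-admissibility in high dimension and nonparametrics. arXiv:1708.03751.

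Zhao, L. H. (2000). Bayesian aspects of some nonparametric problems. *Ann. Statist.* **28**, 532–552.
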